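# Sharp thresholds for Tikhonov regularization in current density impedance imaging with PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDII-PINNs method of Duan, Jiao, Lu and Yang recovers a conductivity from the magnitude of one interior current by minimizing a physics-informed loss with a penalty $\alpha\psi(\gamma)$. Its algorithm puts no lower bound on the conductivity network. We ask how large a lower bound $\gamma\ge\kappa$ is needed. Without one, the population loss has infimum zero for all nonnegative data and every seminorm penalty. For the $L^2$ penalty and a smooth nondegenerate ground truth, we find two thresholds in every dimension $d\ge2$. If $\kappa\ge C\alpha$, the reconstruction converges, at the rate $\delta^{1/2}$ for $\alpha\asymp\delta$, although it obeys no upper bound and no derivative bound. If $\kappa\le c\alpha$, it does not converge, unless the ground truth satisfies an explicit differential identity. Its $L^2$ norm is of exact order $\min\{1,(\kappa\log^2(1/\kappa)/\alpha)^{1/3}\}$, so it collapses to zero precisely when $\kappa\log^2(1/\kappa)=o(\alpha)$.

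## 1. Introduction

Boundary measurements determine an electrical conductivity only in a very unstable way. Current density impedance imaging (CDII) supplements them with interior information from magnetic resonance. One voltage is applied at the boundary, and the magnitude $a=\gamma|\nabla u|$ of the resulting current is observed inside the body.

Nachman, Tamasan and Timonov proved uniqueness for this problem and related it to weighted least gradient problems [17, 18]. Montalto and Stefanov [14] obtained local Hölder stability, with any exponent below one, under sufficiently strong Sobolev bounds. Partial data are treated in [15]. Lopez and Moradifam [12] removed the closeness assumption in dimensions two and three, obtaining the exponent $1/4$ from $L^\infty$ to $L^1$ for conductivities bounded in $C^2$. These estimates for the conductivity all require control of derivatives of both conductivities being compared.

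Neural networks were applied to the least gradient formulation in [10]; see [2] for a survey of related methods. Duan, Jiao, Lu and Yang [5] proposed a method based on physics-informed neural networks (PINNs) [19]. Two networks represent $\gamma$ and $u$. The loss adds the data misfit, the $L^2$ residuals of the equation and of the boundary condition, and a penalty $\alpha\psi(\gamma)$. Their experiments use $\psi(\gamma)=\|\gamma\|_{L^2}^2$ and, in one example, total variation. Their analysis bounds the risk for $\alpha=0$ and leaves the error in the conductivity open.

The model in [5] assumes that the true conductivity has a positive lower bound, but the algorithm imposes none on the reconstruction. This suggests the following question.

> *How large must an imposed lower bound $\gamma\ge\kappa$ be, compared with $\alpha$, for minimization of this loss to recover the conductivity?*

Standard theory does not settle the question even for fixed $\kappa$. The $L^2$ penalty gives only weak compactness, and the conductivity equation is not stable under weak limits of its coefficient [16]. The general rate theorems [6, 8] assume source conditions and restrictions on the nonlinearity. The rates for the $L^2$ penalty in [7] concern voltage data, a convex energy functional and two-sided bounds. The known failures of PINNs in [4, 11] arise from having finitely many collocation points, whereas those found here occur in the population loss.

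We prove three things.

- With no lower bound, the infimum of the loss is zero for every nonnegative datum and every penalty that is a positive power of a seminorm (Theorem 4.1).
- For the $L^2$ penalty, the threshold for convergence is $\kappa\asymp\alpha$. Above it we obtain a rate for the conductivity without assuming a source condition (Theorem 4.7(i), (ii)).
- There is a second threshold, $\kappa\log^2(1/\kappa)\asymp\alpha$, below which the reconstruction collapses to zero. We determine its size up to constants (Theorem 4.7(iii)).

Sections 2 and 3 fix the notation and the method. Section 4 states the results, Section 5 discusses examples, and Section 6 concludes. The proofs are in Section 7.

## 2. Preliminary

### 2.1. Problem formulation

Let $U\subset\mathbb R^d$, $d\ge2$, be a bounded $C^\infty$ domain with outer normal $\mathbf n$, and put $\rho(x)=\operatorname{dist}(x,\partial U)$. The norm of $L^2(U)$ is written $\|\cdot\|$, and that of $L^2(E)$ is written $\|\cdot\|_E$.

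Given $f\in C^\infty(\partial U)$ and a positive $\gamma^\dagger\in C^\infty(\bar U)$, let $u^\dagger$ solve
$$\nabla\cdot(\gamma^\dagger\nabla u^\dagger)=0\ \text{ in }U,\qquad u^\dagger=f\ \text{ on }\partial U.$$
Omitting the physical minus sign, we set $J^\dagger=\gamma^\dagger\nabla u^\dagger$ and $a^\dagger=|J^\dagger|$. The datum $a^\delta$ satisfies $\|a^\delta-a^\dagger\|\le\delta$. Positive constants $c,C$ depend only on $U,f,\gamma^\dagger$ and may change from line to line.

### 2.2. Neural networks

We need only one property of networks: `tanh` networks with one hidden layer of arbitrary width are smooth and dense in $C^2(\bar U)$ [9].

## 3. Method

The population loss of [5] is
$$L(\gamma,u)=\big\|a^\delta-\gamma|\nabla u|\big\|^2+G(\gamma,u)+\alpha\psi(\gamma),\qquad G(\gamma,u)=\|\nabla\cdot(\gamma\nabla u)\|^2+\|u-f\|_{\partial U}^2,$$
and the excess risk studied there is
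$$R(\gamma,u)=\big\|a^\dagger-\gamma|\nabla u|\big\|^2+G(\gamma,u).$$
Except in Theorem 4.1, we take $\psi(\gamma)=\|\gamma\|^2$ and minimize over
$$\mathcal A_\kappa=\{(\gamma,u)\in C^\infty(\bar U)^2:\gamma\ge\kappa\},\qquad 0<\kappa\le\kappa_0:=\min\{\tfrac12,\min\gamma^\dagger\}.$$
Throughout, $\Lambda=\log(1/\kappa)\ge\log2$. An *$\varepsilon$-minimizer* is a pair $(\hat\gamma,\hat u)\in\mathcal A_\kappa$ with $L(\hat\gamma,\hat u)\le\inf_{\mathcal A_\kappa}L+\varepsilon$.

By Section 2.2, the infimum is unchanged if only network pairs in $\mathcal A_\kappa$ are allowed. Suppose the data are uniform random samples of $a^\dagger$ with centred noise of finite variance, and the sample averages are weighted by $|U|$ and $|\partial U|$. The expected empirical loss is then $L$ with $\delta=0$, plus a constant.

Consider a network class in $\mathcal A_\kappa$ that has a compact parameter set and contains an $\varepsilon/2$-minimizer. By the uniform law of large numbers, its empirical minimizers are almost surely $\varepsilon$-minimizers for all large sample sizes. Our results therefore apply to these estimators.

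## 4. Error analysis

### 4.1. The loss without a lower bound

**Theorem 4.1 (Degeneracy).** *Let $0\le a^\delta\in L^2(U)$ and $\alpha>0$ be arbitrary. Suppose that $\psi\ge0$ and that $\psi(t\gamma)\to0$ as $t\downarrow0$ for each $\gamma\in C^\infty(\bar U)$. Then*
$$\inf\{L(\gamma,u):\ \gamma,u\in C^\infty(\bar U),\ \gamma>0,\ u=f\text{ on }\partial U\}=0.$$

The proof, in Section 7.1, produces the data by currents running along tight spirals. Thus $\psi(\gamma)\to0$ along every minimizing sequence. With the $L^2$ penalty the conductivity tends to zero, and with total variation it becomes asymptotically constant. Neither a $C^k$ penalty nor an exact boundary condition prevents this.

From now on we make the following assumption.

**Assumption 4.2.** The function $f$ has exactly two critical points on $\partial U$, both nondegenerate, and $\nabla u^\dagger\ne0$ on $\bar U$.

This is a nondegenerate form of the usual two-to-one condition. Its first part implies that $\partial U$ is connected. For $d=2$, it also implies the second part [1, 17].

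### 4.2. Lower bounds for the risk

**Lemma 4.3 (Variational inequality).** *For every $(\gamma,u)\in\mathcal A_\kappa$, with $R=R(\gamma,u)$,*
$$\tfrac12\|\gamma-\gamma^\dagger\|^2\le\|\gamma\|^2-\|\gamma^\dagger\|^2+C\big(R^{1/2}+R/\kappa\big).$$

This is a variational source condition of the type introduced in [8]. It holds globally, including for pairs that satisfy neither the equation nor the boundary condition.

The proof is in Section 7.2. It uses an adjoint state, as in [6], obtained from the operator on equipotential surfaces identified in [14]. Oscillations are controlled by adding a multiple of the product of current and field. This device is the translation method of the theory of composites [13], and it is related to the least gradient property in [18].

**Lemma 4.4 (Cost of a small conductivity).** *If $(\gamma,u)\in\mathcal A_\kappa$ and $R=R(\gamma,u)\le c\Lambda^{-4}$, then*
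$$\|\gamma\|\ge c\Big(1+\frac{R}{\kappa\Lambda^2}\Big)^{-1}.$$

The proof is in Section 7.3.

### 4.3. Competitors with small risk

The first construction needs the condition
$$\nabla u^\dagger\cdot\nabla m\not\equiv0,\qquad\text{where } m:=\gamma^\dagger/|\nabla u^\dagger|^2.\tag{4.1}$$

**Lemma 4.5 (Cracks).** *Suppose that (4.1) holds and $\kappa\le c$. Then some $(\gamma,u)\in\mathcal A_\kappa$ satisfies*
$$G(\gamma,u)=0,\qquad R(\gamma,u)\le C\kappa,\qquad\|\gamma\|^2\le\|\gamma^\dagger\|^2-c.$$

**Lemma 4.6 (Small electrodes).** *Let $0<\eta\le1$ and $\kappa\Lambda^2/\eta\le c$. Then some $(\gamma,u)\in\mathcal A_\kappa$ satisfies*
$$\|\gamma\|\le C\eta,\qquad R(\gamma,u)\le C\kappa\Lambda^2/\eta.$$

The proofs are in Sections 7.4 and 7.5. The first construction is a classical simple laminate [13] with thin resistive layers. The second insulates most of the boundary and applies the voltage $f/\eta$ on the rest. It relies on the fact, familiar from [3], that a set of small measure can have large capacity.

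### 4.4. Convergence rate and thresholds

**Theorem 4.7.** *Under Assumption 4.2 there are $c,C>0$ such that the following holds for $0<\alpha\le c$, $0<\kappa\le\kappa_0$ and every $\varepsilon$-minimizer $(\hat\gamma,\hat u)$.*

*(i) If $\kappa\ge C\alpha$, then*
$$\|\hat\gamma-\gamma^\dagger\|^2\le C\Big(\alpha+\frac{\delta^2+\varepsilon}{\alpha}\Big).$$
*In particular, $\alpha=\delta$ and $\varepsilon\le\delta^2$ give $\|\hat\gamma-\gamma^\dagger\|=O(\delta^{1/2})$.*

*(ii) If (4.1) holds and $\kappa+\delta^2+\varepsilon\le c\alpha$, then $\|\hat\gamma\|\le\|\gamma^\dagger\|-c$. Hence $\|\hat\gamma-\gamma^\dagger\|\ge c$.*

*(iii) Put*
$$\eta_*=\min\Big\{1,\Big(\frac{\kappa\log^2(1/\kappa)}{\alpha}\Big)^{1/3}\Big\}.$$
*If $\delta^2+\varepsilon\le\alpha\eta_*^2$, then $c\eta_*\le\|\hat\gamma\|\le C\eta_*$. For $\delta=0$, one has $\inf_{\mathcal A_\kappa}L\asymp\alpha\eta_*^2$. Along any sequence with $(\delta^2+\varepsilon)/\alpha\to0$, one has $\|\hat\gamma\|\to0$ if and only if $\eta_*\to0$.*

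The proof is in Section 7.6. Under (4.1), as $\alpha\to0$ with $\delta^2+\varepsilon=o(\alpha)$, there are three regimes.

| Lower bound | Behaviour of $\hat\gamma$ in $L^2(U)$ |
|---|---|
| $\kappa\ge C\alpha$ | converges to $\gamma^\dagger$ |
| $\alpha/\log^2(1/\alpha)\lesssim\kappa\le c\alpha$ | stays away from both $\gamma^\dagger$ and $0$ |
| $\kappa\ll\alpha/\log^2(1/\alpha)$ | converges to $0$ |

Unlike [12, 14, 15], part (i) uses no bound on derivatives of the reconstruction, and the $L^2$ penalty supplies none. The competitors used for (i) and (ii) solve the boundary value problem exactly. These two parts therefore also hold for classical Tikhonov regularization, where $G=0$ is imposed.

**Remark 4.8.** Lemma 4.3 remains true if $\gamma\ge\kappa$ is replaced by $|\nabla u|\le1/\kappa$; see the end of Section 7.2. Consequently the estimate in (i) holds for every smooth pair with $|\nabla\hat u|\le B_u$ and $L(\hat\gamma,\hat u)\le L(\gamma^\dagger,u^\dagger)+\varepsilon$, provided $\alpha(1+B_u)\le c$. This gives an error estimate for the conductivity under the boundedness hypothesis in [5], with a constant independent of $B_u$.

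## 5. Examples and discussions

The experiments in [5] apply a linear boundary voltage. For this voltage, (4.1) is automatic in a natural class.

**Proposition 5.1.** *Let $f=x_d$ and let Assumption 4.2 hold. If $\gamma^\dagger$ is constant near $\partial U$ but not constant in $U$, then (4.1) holds.*

The proof is in Section 7.7.

**Example 5.2.** Let $U$ be a disc and $f=x_2$. Then all three parts of Theorem 4.7 apply to every nonconstant smooth positive conductivity that is constant near the boundary.

**Example 5.3.** If $\gamma^\dagger$ is constant and $f=x_d$ on a ball, then (4.1) fails. Parts (i) and (iii) still apply, so even a homogeneous body is reconstructed as an insulator when $\kappa\Lambda^2\ll\alpha$.

These results do not contradict the successful computations in [5], which use small networks. The proof of Theorem 4.1 needs neither a smooth boundary nor a smooth ground truth, so it covers the examples computed there. Their success must therefore depend on restrictions imposed by the architecture or the training, in addition to the penalty.

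## 6. Conclusions

The $L^2$ penalty regularizes the CDII-PINNs loss once the conductivity is kept above a sufficiently large multiple of $\alpha$. This can be enforced by writing the conductivity as $\kappa$ plus a nonnegative network output. Under (4.1), the order of this bound cannot be reduced, and reducing it by more than a squared logarithm makes the reconstruction vanish.

We have not determined the critical value of $\kappa/\alpha$, and we do not claim that the exponent $1/2$ is optimal. Theorem 4.7 assumes a smooth ground truth and concerns global near-minimizers, not training dynamics.

## 7. Proofs

We abbreviate $g=\gamma^\dagger$, $a=a^\dagger$ and $b=|\nabla u^\dagger|$, so that $a=gb$. Under Assumption 4.2 these functions are bounded above and away from zero. For a pair $(\gamma,u)$ we put
$$w=u-u^\dagger,\qquad J=\gamma\nabla u,\qquad e=|\nabla u|,\qquad j=\gamma e,\qquad s=j-a.$$
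Then $R=\|s\|^2+\|\nabla\cdot J\|^2+\|w\|_{\partial U}^2$. Other symbols introduced below are local to their subsection.

### 7.1. The proof of the degeneracy theorem

Fix $\omega>0$. In any ball we use cylindrical coordinates $(r,\varphi,x_3,\dots,x_d)$ about its centre. By density of continuous functions and Vitali's covering theorem, there are finitely many disjoint balls $B_i\subset U$ and functions $0\le A_i\in C_c^\infty(B_i\setminus\{r=0\})$, independent of $\varphi$, such that $A=\sum_iA_i$ satisfies $\|A-a^\delta\|<\omega$.

Choose a smooth $2\pi$-periodic function $0\le\chi\le1$ that vanishes on an interval and satisfies
$$\frac{\|A\|^2}{2\pi}\int_0^{2\pi}(1-\chi)^2<\omega^2.$$
There is a smooth $2\pi$-periodic $p$ with $p'=1$ on $\operatorname{supp}\chi$. Take $\zeta_i\in C_c^\infty(B_i\setminus\{r=0\})$ equal to one near $\operatorname{supp}A_i$. With $\Theta=N\log r-\varphi$, define in $B_i$
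$$\gamma_N=rA_i\chi(\Theta),\qquad u_N=\zeta_i\big[(N+N^{-1})\log r-p(\Theta)\big],$$
and extend both functions by zero. Then
$$\gamma_N\nabla u_N=A_i\chi(\Theta)(\mathbf e_\varphi+N^{-1}\mathbf e_r).$$
The vector $\mathbf e_\varphi+N^{-1}\mathbf e_r$ is orthogonal to $\nabla\Theta=(N\mathbf e_r-\mathbf e_\varphi)/r$. Hence
$$\nabla\cdot(\gamma_N\nabla u_N)=\frac{\chi(\Theta)\,\partial_r(rA_i)}{Nr},\qquad\gamma_N|\nabla u_N|=\sqrt{1+N^{-2}}\,A_i\chi(\Theta).$$

Take $N$ large and then add a small positive constant to $\gamma_N$. This gives a smooth $\gamma>0$ and a function $u\in C_c^\infty(U)$ with
$$\|a^\delta-\gamma|\nabla u|\|<3\omega,\qquad\|\nabla\cdot(\gamma\nabla u)\|<\omega.$$
Let $F$ be a smooth extension of $f$. The pair $(t\gamma,\,u/t+F)$ has boundary value $f$ and current $\gamma\nabla u+t\gamma\nabla F$. As $t\downarrow0$, its loss has a limit below $10\omega^2$. ∎

### 7.2. The proof of the variational inequality

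Put $\nu^\dagger=\nabla u^\dagger/b$ and $\Pi=I-\nu^\dagger\otimes\nu^\dagger$.

**Lemma 7.1 (Adjoint state).** *There is a Lipschitz function $\phi$, vanishing on $\partial U$, such that $B=2mJ^\dagger-g\Pi\nabla\phi$ is divergence free.*

*Proof.* We must solve $\mathcal L\phi=F$, where $\mathcal L=\nabla\cdot(g\Pi\nabla)$ and $F=2\nabla\cdot(mJ^\dagger)$. Since $\Pi\nabla u^\dagger=0$, in local coordinates $(y,t)$ with $t=u^\dagger$ the operator has the form
$$\mathcal L=A^{ik}(y,t)\,\partial_{y_i}\partial_{y_k}+A^i(y,t)\,\partial_{y_i},$$
with smooth coefficients and $(A^{ik})$ positive definite.

Let $x_\pm$ be the two critical points of $f$, with values $t_-<t_+$. By the maximum principle and Assumption 4.2, the map $u^\dagger:\bar U\setminus\{x_\pm\}\to(t_-,t_+)$ is a proper submersion, and its restriction to the boundary is a submersion. By Ehresmann's theorem its level sets form a smooth, locally trivial family of compact manifolds with boundary.

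By the Morse lemma, we may choose $y$ near $x_-$ so that $U=\{t-t_->|y|^2\}$. All the level sets are therefore diffeomorphic to a ball. Solve $\mathcal L\phi=F$ on each of them with zero Dirichlet data. The maximum principle and Schauder theory give a unique solution, depending smoothly on $t$. Thus $\phi\in C^\infty(\bar U\setminus\{x_\pm\})$.

Near $x_-$ write $t=t_-+r^2$, $y=r\xi$ and $\phi=r^2\Phi(\xi,r)$. Then $\Phi$ vanishes for $|\xi|=1$ and solves
$$A^{ik}\partial_{\xi_i}\partial_{\xi_k}\Phi+rA^i\partial_{\xi_i}\Phi=F\qquad(|\xi|<1),$$
with coefficients and right side evaluated at $(r\xi,t_-+r^2)$. This family of uniquely solvable elliptic problems is smooth up to $r=0$, and hence so is $\Phi$. It follows that
$$\nabla_y\phi=r\nabla_\xi\Phi,\qquad\partial_t\phi=\Phi+\tfrac12(r\partial_r\Phi-\xi\cdot\nabla_\xi\Phi)$$
are bounded. The same argument applies at $x_+$. ∎

*Proof of Lemma 4.3.* For a constant $\mu$ fixed below and a Lipschitz function $v$, set
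$$H[v]=\gamma^2-g^2+B\cdot\nabla v+\nabla(\phi+\mu v)\cdot(J-J^\dagger).$$

*Step 1. A pointwise inequality.* We claim that
$$H[w]\ge\tfrac12(\gamma-g)^2+c\kappa|\nabla w|^2-C\big(|s|+s^2/\kappa\big).\tag{7.1}$$
Write $\nabla u=e\nu$ with $|\nu|=1$, and put
$$q=1-\nu\cdot\nu^\dagger,\qquad z=\Pi\nabla\phi,\qquad p=\nu^\dagger\cdot\nabla\phi,\qquad\beta=\frac{2g^2}{b},\qquad\omega=\frac{(e-b)^2}{e+b}.$$
Since $B=\beta\nu^\dagger-gz$, expansion gives
$$\begin{aligned}H[w]={}&\big[\gamma^2-g^2+\beta(e-b)\big]-g(e-b)\,z\cdot\nu+s\,(p+z\cdot\nu)\\&+\mu s(e-b)+q\big[(\mu a-\beta)e+(\mu b-p)j\big].\end{aligned}\tag{7.2}$$

With $X=\gamma/g$ and $Y=e/b$, the first bracket equals
$$g^2(X^2+2Y-3)=g^2\big[(X-1)^2+2(\sqrt X-\sqrt Y)^2+4(\sqrt{XY}-1)\big].$$
We have $|\sqrt{XY}-1|\le|XY-1|=|s|/a$ and
$$\frac{(Y-1)^2}{Y+1}\le2(\sqrt Y-1)^2\le4(\sqrt X-\sqrt Y)^2+4(X-1)^2.$$
The first bracket is therefore at least $\frac12(\gamma-g)^2+2c_0\omega-C|s|$ for some constant $c_0>0$.

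Next, $|z\cdot\nu|=|z\cdot(\nu-\nu^\dagger)|\le|z|\sqrt{2q}$ and $b=(j-s)/g$. Hence
$$g|e-b|\,|z\cdot\nu|\le c_0\omega+C(e+b)q\le c_0\omega+C_0(e+j)q+C|s|.$$
Fix $\mu$ so large that $\mu a-\beta$ and $\mu b-p$ are both at least $C_0+c_0$. Then (7.2) gives
$$H[w]\ge\tfrac12(\gamma-g)^2+c_0(\omega+eq)-C|s|-\mu|s||\nabla w|.\tag{7.3}$$

We have $|\nabla w|^2=(e-b)^2+2ebq$. If $\kappa e\le2a$, then $\kappa(e-b)^2\le C\omega$. Otherwise $e>2b$ and $s\ge\kappa e-a\ge\kappa e/2$, so $\kappa(e-b)^2\le4s^2/\kappa$. In both cases
$$\kappa|\nabla w|^2\le C(\omega+eq+s^2/\kappa).\tag{7.4}$$
Now (7.3), (7.4) and Young's inequality give (7.1).

*Step 2. Correction of the boundary values.* Put $\lambda=(4\max a+2)/\kappa$. Since $|\nabla w|\le(2a+|s|)/\kappa$,
$$|\nabla w|\le\lambda/2+s^2/\kappa.\tag{7.5}$$
Define
$$E=\{|w|>\lambda\rho\},\qquad h=(|w|-\lambda\rho)_+,\qquad v=\max\{-\lambda\rho,\min\{w,\lambda\rho\}\}.$$
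Then $v\in H_0^1(U)$. Almost everywhere, $\nabla v=\nabla w$ outside $E$ and $|\nabla v|=\lambda$ in $E$.

The domain satisfies an exterior ball condition with some radius $r_0$. Thus $\rho$ is the minimum of the functions $|x-y|-r_0$ over the centres $y$ of exterior balls. These functions have Hessian at most $I/r_0$ in $U$, so $\Delta\rho\le K:=d/r_0$ in distributions.

The field $V=\exp(-K\rho)\nabla\rho$ therefore has nonpositive divergence. It is smooth near $\partial U$ and equals $-\mathbf n$ on $\partial U$. Since $h\ge0$, integration by parts and (7.5) give
$$-\int_{\partial U}|w|\le\int_UV\cdot\nabla h\le\int_E\exp(-K\rho)\Big(\frac{s^2}{\kappa}-\frac\lambda2\Big).$$
Consequently
$$\lambda|E|\le C(R^{1/2}+R/\kappa).\tag{7.6}$$

*Step 3. Integration.* In $E$ we have $H[v]\ge\gamma^2-g^2-C\lambda(1+s^2)$ and $\kappa|\nabla v|^2\le C\lambda$. Together with (7.1), this shows that almost everywhere in $U$
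$$H[v]\ge\tfrac12(\gamma-g)^2+c\kappa|\nabla v|^2-C\big(|s|+s^2/\kappa+\lambda\mathbf 1_E\big).\tag{7.7}$$
On the other hand, $B$ and $J^\dagger$ are divergence free, and $\phi,v\in H_0^1(U)$. By Poincaré's inequality,
$$\int_UH[v]=\|\gamma\|^2-\|g\|^2-\int_U(\phi+\mu v)\,\nabla\cdot J\le\|\gamma\|^2-\|g\|^2+CR^{1/2}(1+\|\nabla v\|).$$
Integrate (7.7) and use (7.6). By Young's inequality, $CR^{1/2}\|\nabla v\|$ is absorbed by $c\kappa\|\nabla v\|^2$ at the cost of $CR/\kappa$. This proves the lemma. ∎

For Remark 4.8, assume $e\le1/\kappa$ instead of $\gamma\ge\kappa$. Then (7.4) and (7.5) are immediate, so Step 1 applies wherever $\gamma\ge0$. Where $\gamma<0$ we have $|s|\ge a$, and (7.1) follows from
$$H[w]\ge\gamma^2-g^2-C(1+|s|)/\kappa,\qquad\kappa|\nabla w|^2\le C/\kappa.$$
Steps 2 and 3 are unchanged.

### 7.3. The proof of the lower bound for the conductivity

We prove Lemma 4.4. We may assume $\|\gamma\|\le1$. Put $S=1+R/\kappa$. Fix $\rho_0>0$ so small that boundary normal coordinates are valid on $\{\rho\le\rho_0\}$ and this collar has volume at most $|U|/4$. Let
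$$\Sigma=\{\rho<\rho_0\kappa\},\qquad\Sigma'=\{\rho_0\kappa^2<\rho<\rho_0\kappa\}.$$
Let $\zeta$ equal $0$ on $\Sigma\setminus\Sigma'$, equal $\Lambda^{-1}\log(\rho/(\rho_0\kappa^2))$ on $\Sigma'$, and equal $1$ outside $\Sigma$. For a number $M$ chosen later, set
$$v=\max\{-M,\min\{w,M\}\},\qquad P=\int_U\zeta^2\gamma|\nabla v|^2.$$

*Step 1. An energy bound.* Since $|\Sigma|\le C\kappa$ and $\gamma\ge\kappa$,
$$\|J\|_\Sigma^2\le C\kappa S,\qquad\|\nabla v\|_\Sigma^2\le CS/\kappa.\tag{7.8}$$
We use Hardy's inequality in the form
$$\int_{r_1}^{r_2}\frac{h(t)^2}{t^2}\,dt\le\frac{2h(0)^2}{r_1}+8\int_0^{r_2}h'(t)^2\,dt.$$
Apply it along inward normals, first to $v$ and then to $\zeta v$. Since $|\nabla\zeta|=1/(\Lambda\rho)$ on $\Sigma'$, we obtain
$$\|v/\rho\|_{\Sigma'}^2\le C\Big(\frac R{\kappa^2}+\frac S\kappa\Big)\le\frac{CS}{\kappa},\qquad\|\zeta v/\rho\|_{\Sigma'}^2\le C\|\nabla(\zeta v)\|_\Sigma^2\le\frac C\kappa\Big(P+\frac S{\Lambda^2}\Big).$$

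Pointwise, $J\cdot\nabla v\ge\frac12\gamma|\nabla v|^2-C\gamma$. Multiplying by $\zeta^2$ and integrating by parts gives
$$\begin{aligned}\frac P2&\le C-\int_U\zeta^2v\,\nabla\cdot J-2\int_{\Sigma'}\zeta v\,J\cdot\nabla\zeta\\&\le C+CMR^{1/2}+\frac{CS^{1/2}}{\Lambda}\Big(P+\frac S{\Lambda^2}\Big)^{1/2}.\end{aligned}$$
Hence
$$P\le C\big(1+S/\Lambda^2+MR^{1/2}\big).\tag{7.9}$$

*Step 2. A large good set.* Let
$$E=\{j<a/2\},\qquad F=\{|w|<M\}\setminus(\Sigma\cup E).$$
Then $|E|\le CR$, and $|\nabla v|\le C/\kappa$ in $E$. In $F$, both $e$ and $1/\gamma$ are at most $C\gamma e^2$, while $\gamma e^2\le2\gamma|\nabla v|^2+C\gamma$. Therefore
$$\int_F\big(|\nabla v|+\gamma^{-1}\big)\le C(1+P).\tag{7.10}$$
By (7.8), $\int_\Sigma|\nabla v|\le CS^{1/2}$. Since $\nabla v=0$ almost everywhere in $\{|w|\ge M\}$, the $L^1$ Friedrichs inequality and (7.9) give
$$M\,|\{|w|\ge M\}|\le C\Big(\int_{\partial U}|v|+\int_U|\nabla v|\Big)\le C(S+P)\le C(S+MR^{1/2}).$$

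Choose $M=KS$ with $K$ a large constant, and take the constant in the hypothesis $R\le c\Lambda^{-4}$ small. Each of $\Sigma$, $E$ and $\{|w|\ge M\}$ then has volume at most $|U|/4$, so $|F|\ge|U|/4$. Moreover, (7.9) becomes $P\le C(1+S/\Lambda^2)$. By Cauchy–Schwarz and (7.10),
$$\frac{|U|^2}{16}\le\int_F\gamma\int_F\gamma^{-1}\le C\|\gamma\|\Big(1+\frac R{\kappa\Lambda^2}\Big).\qquad∎$$

### 7.4. The proof of the crack construction

The following lemma allows us to work with discontinuous competitors.

**Lemma 7.2 (Smoothing).** *Let $\kappa\le\gamma\in L^\infty(U)$, and let $u\in H^1(U)$ solve $\nabla\cdot(\gamma\nabla u)=0$ weakly. There are $(\gamma_i,u_i)\in\mathcal A_\kappa$ with $\nabla\cdot(\gamma_i\nabla u_i)=0$ such that $\gamma_i\to\gamma$ and $\gamma_i\nabla u_i\to\gamma\nabla u$ in $L^2$, and $u_i\to u$ in $H^1$. If $u=f$ on $\partial U$, one can take $u_i=f$ there.*

*Proof.* Extend $\gamma$ by $\kappa$ and mollify, so that $\gamma_i\to\gamma$ boundedly and almost everywhere. Choose smooth $v_i\to u$ in $H^1$, with $v_i=f$ on $\partial U$ in the last case. Let $u_i$ be the solution for $\gamma_i$ with boundary values $v_i$. Testing both equations with $u_i-v_i$ gives
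$$\kappa\|\nabla(u_i-v_i)\|\le\|\gamma_i\nabla v_i-\gamma\nabla u\|\to0.\qquad∎$$

*Proof of Lemma 4.5.*

*Step 1. A smaller bulk conductivity.* By (4.1), $mJ^\dagger$ is not divergence free. Choose $v\in C_c^\infty(U)$ with $\int_UmJ^\dagger\cdot\nabla v>0$, and put
$$\sigma_t=\frac{a^2}{J^\dagger\cdot\nabla(u^\dagger+tv)}.$$
Then $\sigma_0=g$ and
$$\frac d{dt}\|\sigma_t\|^2\Big|_{t=0}=-2\int_UmJ^\dagger\cdot\nabla v<0.$$
Fix small $t,t'>0$ such that $\sigma=(1+t')\sigma_t$ is positive and $\|\sigma\|<\|g\|$. Put $\bar u=u^\dagger+tv$ and $Z=\nabla\bar u-J^\dagger/\sigma$. Then $J^\dagger\cdot Z=a^2(\sigma_t^{-1}-\sigma^{-1})>0$ on $\bar U$. With $\xi=Z/|Z|$ and $r=|Z|^2/(J^\dagger\cdot Z)$, we have
$$\nabla\bar u=J^\dagger/\sigma+r\,(J^\dagger\cdot\xi)\,\xi.\tag{7.11}$$
All these functions are smooth and independent of $\kappa$.

*Step 2. The laminate.* For small $\kappa$, let
$$\theta=\frac{r\kappa\sigma^2}{(\sigma-\kappa)^2+r\kappa^2\sigma}\in(0,C\kappa].$$
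Let $\Gamma(x,\cdot)$ be the $1$-periodic function equal to $\kappa$ on $[0,\theta)$ and to $(\sigma-\theta\kappa)/(1-\theta)$ on $[\theta,1)$. Then $\kappa\le\Gamma\le C$, and the averages over a period satisfy
$$\langle\Gamma\rangle=\sigma,\qquad\langle(\Gamma-\sigma)^2\rangle\le C\kappa,\qquad\langle\Gamma^{-1}\rangle-\frac1\sigma=\frac{\theta(\sigma-\kappa)^2}{\kappa\sigma(\sigma-\theta\kappa)}=r.$$
Thus $(\Gamma^{-1}-\sigma^{-1}-r)J^\dagger\cdot\xi$ has a periodic primitive $p(x,\cdot)$. Put $\tau=J^\dagger-(J^\dagger\cdot\xi)\xi$. By (7.11),
$$\Gamma\,(\nabla\bar u+p'\xi)=J^\dagger+(\Gamma/\sigma-1)\tau.\tag{7.12}$$

Partition $U$, up to a null set, into finitely many open sets $U_i$. A subscript $i$ means that $x$ is frozen at a point of $U_i$. Take cutoffs $\zeta_i\in C_c^\infty(U_i)$ with values in $[0,1]$, and define in $U_i$
$$\gamma_N=\Gamma_i(N\xi_i\cdot x),\qquad v_N=\bar u+N^{-1}\zeta_i\,p_i(N\xi_i\cdot x),\qquad Q_N=J^\dagger+\zeta_i(\gamma_N/\sigma_i-1)\tau_i.$$
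For fixed $\kappa$, choose the partition fine enough, and then the cutoffs equal to one outside a set of small enough measure. By (7.12) and periodic averaging, for all large $N$,
$$\|\gamma_N\nabla v_N-Q_N\|\le\kappa^2,\qquad\|\gamma_N-\sigma\|^2+\|Q_N-J^\dagger\|^2\le C\kappa.$$

*Step 3. The exact solution.* Since $\tau_i\cdot\xi_i=0$,
$$\nabla\cdot Q_N=\sum_i(\gamma_N/\sigma_i-1)\,\tau_i\cdot\nabla\zeta_i.$$
This tends to zero weakly in $L^2$, and hence strongly in $H^{-1}$.

Let $u_N$ solve the conductivity equation for $\gamma_N$ with boundary value $f$. Testing with $u_N-v_N$ gives $\kappa\|\nabla(u_N-v_N)\|\le2\kappa^2$ for large $N$. Therefore
$$\|\gamma_N\nabla u_N-J^\dagger\|^2\le C\kappa,\qquad\|\gamma_N\|\le\|\sigma\|+C\kappa^{1/2}.$$
Since $\|\sigma\|<\|g\|$, Lemma 7.2 completes the proof. ∎

### 7.5. The proof of the electrode construction

Put $\theta=\kappa^2\le1/4$. In the reference cell $Z=(-1,1)^{d-1}\times(0,2)$, with coordinates $(y,t)$, define a pyramid $T$ by
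$$h(y)=(1-\theta-|y|_\infty)_+,\qquad T=\{0<t<h(y)\}.$$
It covers the base of $Z$ except for a rim of width $\theta$.

**Lemma 7.3 (Extension).** *Let $z\in H^1(Z)$ vanish on $\{t=0\}$. There is $\hat z\in H^1(Z)$, vanishing on $\{t=0\}$ and equal to $z$ outside $T$, such that*
$$\|\nabla\hat z\|_T\le C\Lambda\|\nabla z\|_{Z\setminus T},\qquad\int_T|\nabla\hat z|\le C\Lambda^{1/2}\|\nabla z\|_{Z\setminus T}.$$

*Proof.* Put $z_1(y,t)=z(y,2h(y)-t)$ in $T$, and $z_1=z$ elsewhere. Then $z_1\in H^1(Z)$ vanishes on the rim, and $\|\nabla z_1\|_Z\le C\|\nabla z\|_{Z\setminus T}$. Set $\hat z=(t/h)z_1$ in $T$ and $\hat z=z$ elsewhere. Since $|\nabla\hat z|\le|\nabla z_1|+C|z_1|/h$ in $T$, it suffices to estimate $z_1/h$.

By symmetry, consider the part of $T$ where $|y|_\infty=y_1$. Fix the other components of $y$, and use polar coordinates $(r,\varphi)$ about $(1-\theta,0)$ in the $(y_1,t)$ plane. On this part of $T$ we have $r\le\sqrt2\,h\le\sqrt2$.

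Reflect $z_1$ evenly across $y_1=1$. Let $\mathcal E$ be its Dirichlet integral over the half disc $r<\sqrt2$, and put $I(r)=\int_0^\pi z_1^2\,d\varphi$. For $r<\theta$ the function vanishes at $\varphi=0$, so
$$\int_0^\theta I(r)\,\frac{dr}r\le C\mathcal E.$$
In particular, $I(r_0)\le C\mathcal E$ for some $r_0\in(\theta/2,\theta)$. Cauchy–Schwarz along rays gives
$$I(r)\le2I(r_0)+2\mathcal E\log(r/r_0)\le C\Lambda\mathcal E\qquad(r_0<r<\sqrt2).$$
On the half disc we therefore have
$$\int\frac{z_1^2}{r^2}=\int_0^{\sqrt2}I(r)\frac{dr}r\le C\Lambda^2\mathcal E,\qquad\int\frac{|z_1|}{r}\le C\Big(\int_0^{\sqrt2}I(r)\,dr\Big)^{1/2}\le C(\Lambda\mathcal E)^{1/2}.$$
Integration over the remaining components of $y$ proves both bounds. ∎

*Proof of Lemma 4.6.* Put $k=\kappa/\eta$, $N=\lceil1/(k\Lambda)\rceil$ and $\ell=1/N$. Since $k\Lambda^2$ is small, we have $k\le\min g$, and $\ell\asymp k\Lambda$ is small.

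*Step 1. The insulating layer.* Fix a smooth triangulation of $\partial U$. Each simplex is a bi-Lipschitz image of a cube, which we divide into $N^{d-1}$ equal cubes. In boundary normal coordinates this divides $\{\rho<2\ell\}$, up to a null set, into $O(\ell^{1-d})$ cells. Each cell is $\Psi(Z)$ for a map $\Psi$ that takes the base into $\partial U$, with $\ell^{-1}\Psi$ uniformly bi-Lipschitz.

Let $W$ be the union of the sets $\Psi(T)$, and put $D=U\setminus W$. Then $|W|\le C\ell$. Apply Lemma 7.3 in each cell, rescale, and sum using Cauchy–Schwarz. For every $z\in H_0^1(U)$ this gives $\hat z\in H_0^1(U)$, equal to $z$ in $D$, with
$$\|\nabla\hat z\|_W\le C\Lambda\|\nabla z\|_D,\qquad\int_W|\nabla\hat z|\le C(\ell\Lambda)^{1/2}\|\nabla z\|_D.\tag{7.13}$$

*Step 2. The boundary voltage.* In $Z$ put $\chi=(h-t)_+/\max\{h,\theta\}$. This Lipschitz function vanishes outside $T$, and equals one on the base except on a set of measure $O(\theta)$. Also,
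$$\int_T|\nabla\chi|^2\le C\int_{(-1,1)^{d-1}}\frac{dy}{\max\{h,\theta\}}\le C\Lambda.$$
Transfer $\chi$ to all cells and extend it by zero. The function $v_0=(1-(1-\eta)\chi)u^\dagger$ equals $u^\dagger$ in $D$ and satisfies
$$\|\nabla v_0\|_W^2\le C\Lambda/\ell,\qquad\|v_0-\eta f\|_{\partial U}^2\le C\theta.\tag{7.14}$$

Let $\mathcal V$ be the closed subspace of $H_0^1(U)$ consisting of functions that vanish almost everywhere in $D$. Let $v$ minimize the Dirichlet integral over $v_0+\mathcal V$. Then $v$ also satisfies (7.14), and $\int_W\nabla v\cdot\nabla\varphi=0$ for all $\varphi\in\mathcal V$.

*Step 3. The current.* Put $\sigma=g$ in $D$ and $\sigma=k$ in $W$. Choose $z\in H_0^1(U)$ such that $\nabla\cdot(\sigma\nabla(v+z))=0$, and set $X^2=\int_U\sigma|\nabla z|^2$. Since $z-\hat z\in\mathcal V$ and $\nabla\cdot J^\dagger=0$,
$$X^2=-\int_U\sigma\nabla v\cdot\nabla z=-\int_U\sigma\nabla v\cdot\nabla\hat z=\int_W(J^\dagger-k\nabla v)\cdot\nabla\hat z.$$
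By (7.13), (7.14) and $\|\nabla z\|_D\le CX$,
$$X\le C\big((\ell\Lambda)^{1/2}+k\Lambda(\Lambda/\ell)^{1/2}\big)\le Ck^{1/2}\Lambda.$$
Consequently
$$\|\sigma\nabla(v+z)-J^\dagger\|^2\le C\big(X^2+\ell+k^2\Lambda/\ell\big)\le Ck\Lambda^2.$$

The pair $(\gamma,u)=(\eta\sigma,(v+z)/\eta)$ has the same divergence-free current $\sigma\nabla(v+z)$. It satisfies $\kappa\le\gamma\le C\eta$ and $\|u-f\|_{\partial U}^2\le C\theta/\eta^2=Ck^2$. Lemma 7.2 completes the proof. ∎

### 7.6. The proof of the convergence rate and the thresholds

Write $\hat R=R(\hat\gamma,\hat u)$. For any pair, $L-\alpha\|\gamma\|^2$ lies between $R/2-\delta^2$ and $2R+2\delta^2$. Hence every $(\gamma,u)\in\mathcal A_\kappa$ satisfies
$$\tfrac12\hat R+\alpha\|\hat\gamma\|^2\le2R(\gamma,u)+\alpha\|\gamma\|^2+3\delta^2+\varepsilon.\tag{7.15}$$

*(i)* Use $(\gamma^\dagger,u^\dagger)$ in (7.15), and let $C_1$ be the constant of Lemma 4.3. If $\kappa\ge4C_1\alpha$, then
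$$\tfrac12\|\hat\gamma-g\|^2\le\frac{3\delta^2+\varepsilon}{\alpha}-\frac{\hat R}{4\alpha}+C_1\hat R^{1/2}\le\frac{3\delta^2+\varepsilon}{\alpha}+C_1^2\alpha.$$

*(ii)* With the pair from Lemma 4.5, inequality (7.15) gives
$$\|\hat\gamma\|^2\le\|g\|^2-c_1+C(\kappa+\delta^2+\varepsilon)/\alpha$$
for a constant $c_1>0$. The last term is at most $c_1/2$ if $c$ is small enough.

*(iii)* If $\eta_*=1$, use $(\gamma^\dagger,u^\dagger)$ in (7.15). Otherwise $\kappa\Lambda^2/\eta_*=\alpha\eta_*^2\le\alpha$, so we may use Lemma 4.6 with $\eta=\eta_*$. In both cases,
$$\tfrac12\hat R+\alpha\|\hat\gamma\|^2\le C\alpha\eta_*^2+3\delta^2+\varepsilon.\tag{7.16}$$
If $\delta^2+\varepsilon\le\alpha\eta_*^2$, this proves the upper bound for $\|\hat\gamma\|$ and gives $\hat R\le C\alpha\eta_*^2$. Since $\alpha\eta_*^3\le\kappa\Lambda^2$,
$$\frac{\hat R}{\kappa\Lambda^2}\le\frac C{\eta_*},\qquad\hat R\Lambda^4\le C\alpha^{1/3}\kappa^{2/3}\Lambda^{16/3}\le C\alpha^{1/3}.$$
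For small $\alpha$, Lemma 4.4 therefore gives $\|\hat\gamma\|\ge c\eta_*$.

For $\delta=0$, letting $\varepsilon\downarrow0$ in these bounds yields $\inf_{\mathcal A_\kappa}L\asymp\alpha\eta_*^2$.

Finally, suppose $(\delta^2+\varepsilon)/\alpha\to0$. If $\eta_*\to0$, then (7.16) gives $\|\hat\gamma\|\to0$. Along a subsequence on which $\eta_*$ is bounded below, the lower bound $\|\hat\gamma\|\ge c\eta_*$ eventually applies. ∎

### 7.7. The proof of Proposition 5.1

Normalize $g=1$ in a collar of $\partial U$. The collar is connected because $\partial U$ is. Write $u=u^\dagger$ and $Q=1/m=|\nabla u|^2/g$, and suppose that $\nabla u\cdot\nabla Q\equiv0$. Every gradient line of $u$ reaches the boundary, so $Q(\bar U)=Q(\partial U)$.

If $Q$ is constant, then $\nabla\cdot(|\nabla u|^2\nabla u)=0$. Strict convexity of $\int_U|\nabla u|^4$ gives $u=x_d$. Then $g$ is constant, contrary to the hypothesis.

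Otherwise $Q$ is nonconstant in the collar. It is subharmonic there because $u$ is harmonic. By Hopf's lemma, $\partial_{\mathbf n}Q>0$ at each boundary point where $Q$ is maximal. The tangential gradient of $Q$ vanishes at such a point, so $\nabla u\cdot\nabla Q=0$ forces $\partial_{\mathbf n}u=0$ there. On $\partial U$ we have
$$Q=1-\mathbf n_d^2+(\partial_{\mathbf n}u)^2.$$
Thus $\max Q\le1$, which means that $|\partial_{\mathbf n}u|\le|\mathbf n_d|$ on $\partial U$.

Let $x_0$ maximize $x_1$ on $\bar U$. There $\mathbf n=\mathbf e_1$, so $\partial_{\mathbf n}u=0$, $\nabla u=\mathbf e_d$ and $Q=1=\max Q$. Differentiate along a boundary curve through $x_0$ with velocity $\mathbf e_d$. The choice of $x_0$ gives $\mathbf n_d'\ge0$, and
$$(\partial_{\mathbf n}u)'=D^2u(\mathbf e_d,\mathbf e_1)+\mathbf n_d'=\tfrac12\partial_{\mathbf n}Q+\mathbf n_d'>\mathbf n_d'.$$
Since $\partial_{\mathbf n}u$ and $\mathbf n_d$ both vanish at $x_0$, this contradicts $|\partial_{\mathbf n}u|\le|\mathbf n_d|$. ∎
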